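# Least Restrictive Self-triggered Min-max DMPC for Input-to-State Stability of Asynchronous Decoupled Agents with Arbitrary Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider dynamically decoupled nonlinear agents with local constraints, parametric uncertainties and disturbances, which trigger asynchronously on a common clock. For bounded delays, the self-triggered min-max distributed model predictive control (DMPC) of Wei, Zhang and Shi gives input-to-state practical stability at triggering instants. We replace its consistency and terminal constraints by a constraint built from the smallest uncertainty that explains an agent's data. For a prescribed agent-wise stability estimate, and with the maximal invariant set of an augmented single-agent model, this constraint is exact: a deterministic distributed controller satisfies the estimate at all times if and only if it obeys the constraint. The resulting DMPC attains every such estimate that a centralized controller with the same admissible sampling intervals can attain. This holds for every directed graph and all coupling weights, under arbitrary delays, reordering and losses. The maximal set is in general the limit of an infinite iteration. Under the hypotheses used by Wei, Zhang and Shi, a set constructed in finitely many steps already gives recursive feasibility and practical stability at all times, with no offset if the terminal decrease condition has none. Two extensions to formation errors and worked examples are included.

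## I. Introduction

Cooperating agents usually have to respect constraints under uncertainty while communicating rarely and with delay. Wei, Zhang and Shi [1] treat these issues together, extending the self-triggered min-max controller of [2] to nonlinear multi-agent systems (MAS). Each agent keeps its new prediction within a distance $\Delta_i$ of the one it last broadcast. Their Theorem 1 states recursive feasibility and input-to-state practical stability (ISpS) at triggering instants. It requires Lipschitz dynamics, terminal conditions, bounded in-order delays and a lower bound on $\Delta_i$. Its Lyapunov inequality has an additive constant that grows with the $\Delta_j$, the coupling weights and the size of the state constraint set. This constant remains when no disturbance acts. The algorithm can in fact fail to be input-to-state stable (ISS), as Section V shows, so a proof of ISS needs a modified controller.

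Practical stability is typical of min-max MPC [3]–[5]. For one plant, ISS can be recovered by a dual-mode law [4], an $H_\infty$ stage cost [6] or an ISS control Lyapunov function [7]. For networks with delays, stability is known under small-gain conditions [8], for linear agents with delays shorter than the horizon [9], and for iterative schemes with bounded delays [10]. The synchronous schemes in [11], [12] exchange Lyapunov values and impose max-type decrease constraints, and they allow dynamic coupling. A Lyapunov filter for receding-horizon games appears in [13]. All $\ell_p$-stabilizing centralized policies are parametrized in [14], and a distributed family is given in [15]. To our knowledge, none of these works determines exactly which decisions an asynchronous agent may take without violating a given ISS estimate.

We answer that question using several known tools. Fading-memory estimates and their relation to the ISS gain are due to Grüne [16]. The closest earlier result is that of Huang, James, Nešić and Dower [17], who use state augmentation and dynamic programming to synthesize controllers with prescribed ISS bounds for one plant. The invariant-set iteration comes from [18] and the minimum-time construction from [19]. Causal pasts and indistinguishable executions are standard in distributed computing [20], [21]. The cost and the scheduler are adapted from [1], [2].

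The paper makes three contributions.

- A local constraint is shown to be necessary and sufficient for a prescribed agent-wise estimate, when the maximal invariant set is used. Necessity holds among all deterministic distributed controllers, including those that exchange their entire histories. For the usual ISS estimate, one additional number per message implements the constraint.
- With that set, the DMPC attains every agent-wise estimate that a centralized controller with the same admissible intervals can attain. Estimates on the joint state are treated for lossy links and for identical linear agents with symmetric convex constraints.
- Under the hypotheses used in [1], a finite construction gives stability at all times, with no Lipschitz assumption, delay bound or condition on $\Delta_i$. The offset is determined by the terminal condition alone, and the MAS is ISS when that condition has no additive constant.

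Section II states the problem, Section III describes the controller and Section IV contains the proofs. Examples follow in Section V and conclusions in Section VI.

We write $\mathbb I$ for the nonnegative integers and $\mathbb I_{[a,b]}$ for those in $[a,b]$. We set $\|x\|_P^2=x^{\mathsf T}Px$, and $\underline\lambda(P)$, $\bar\lambda(P)$ are the extreme eigenvalues of $P$. For a stacked vector, $|x|=\max_i\|x_i\|$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. A maximum over the empty set is zero, and "lsc" means lower semicontinuous.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

Agent $i\in\mathcal M=\{1,\dots,M\}$ obeys

$$x_i(t+1)=f_i(x_i(t),u_i(t),d_i(t)),\qquad t\in\mathbb I, \tag{1}$$

with constraints $x_i\in\mathbb X_i\subseteq\mathbb R^n$ and $u_i\in\mathbb U_i$. The uncertainty $d_i=(w_i,v_i)\in\mathbb D_i=\mathbb W_i\times\mathbb V_i$ consists of a disturbance $w_i$ and a time-varying parameter $v_i$. Neither is measured. The initial state is any point of $\prod_i\mathbb X_i^{\rm in}$.

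**Assumption 1.** Each $f_i$ is continuous, $\mathbb X_i$ is closed, and $\mathbb U_i$, $\mathbb D_i$ are nonempty and compact. Moreover, $0\in\mathbb D_i$ and $0\in\mathbb X_i^{\rm in}\subseteq\mathbb X_i$.

**Definition 1** ([3]). A set is robustly positively invariant (RPI) under a feedback if no uncertainty can drive the closed-loop state out of it. For $\Omega\subseteq\mathbb X_i$, the robustly stabilizable sets are $\mathbb X_i^0(\Omega)=\Omega$ and

$$\mathbb X_i^{\ell}(\Omega)=\{x\in\mathbb X_i\mid \exists u\in\mathbb U_i:\ f_i(x,u,\mathbb D_i)\subseteq\mathbb X_i^{\ell-1}(\Omega)\}.$$

**Definition 2.** The closed loop is ISpS if there are $\beta\in\mathcal{KL}$, $\chi\in\mathcal K$ and $c\ge0$ such that all its trajectories satisfy

$$|x(t)|\le\max\Big\{\beta(|x(0)|,t),\ \chi\big(\max_{s<t}|w(s)|\big)\Big\}+c,\qquad t\in\mathbb I. \tag{2}$$

It is ISS with gain $\chi$ if (2) holds with $c=0$.

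### B. Problem formulation

The designer prescribes:

- a rate $\rho\in(0,1)$ and weights $\theta_{ij}\ge0$ with $\theta_{ii}=1$;
- lsc functions $\alpha_i:\mathbb X_i\to[0,\infty]$;
- functions $\sigma_i:\mathbb X_i^{\rm in}\to\mathbb R_{\ge0}$ with $\sigma_i(0)=0$;
- continuous functions $\gamma_i:\mathbb D_i\to\mathbb R_{\ge0}$ with $\gamma_i(0)=0$.

The *excitation* of agent $j$ is

$$e_j(t)=\max\Big\{\rho^t\sigma_j(x_j(0)),\ \max_{0\le s<t}\rho^{t-1-s}\gamma_j(d_j(s))\Big\}. \tag{3}$$

The goal is to optimize a cooperative cost while enforcing the *agent-wise estimate*

$$x_i(t)\in\mathbb X_i,\qquad \alpha_i(x_i(t))\le E_i(t):=\max_{j\in\mathcal M}\theta_{ij}e_j(t),\qquad i\in\mathcal M,\ t\in\mathbb I. \tag{4}$$

For example, $\theta_{ij}\equiv1$, $\alpha_i(x)=\|x\|$, $\sigma_i(x)=C\|x\|$ and $\gamma_i(d)=\bar\gamma\|w\|$ give exponential ISS, uniformly in $v$. An offset can be placed in $\alpha_i$. Weights that decay with graph distance prescribe spatial attenuation. By (3),

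$$E_i(t+1)=\max\Big\{\rho E_i(t),\ \max_j\theta_{ij}\gamma_j(d_j(t))\Big\}. \tag{5}$$

### C. Asynchronous communication with arbitrary delays

The agents are linked by an arbitrary directed graph with edge set $\mathcal E$, and $\mathcal N_i$ is the set of agents that can send to $i$. Fix a nonempty set $\mathcal H\subseteq\mathbb I_{[1,\bar H]}$ of admissible intervals. The choice in [1] is $\mathcal H=\mathbb I_{[1,\bar H]}$. Removing the short intervals enforces a lower transmission rate.

A *move* of agent $i$ is a sequence $\mathbf u\in\mathbb U_i^H$ with $H\in\mathcal H$. At each triggering instant $t_k^i$, starting with $t_0^i=0$, the agent samples its state and reads the messages that have arrived by then. It chooses a move and sends one time-stamped, possibly empty, message on each outgoing link. The move is applied in open loop until $t_{k+1}^i=t_k^i+H$.

A *delay pattern* assigns a delay to every link and sending time.

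**Assumption 2.** For a fixed $\bar\tau\in\{1,2,\dots\}\cup\{\infty\}$, every delay $\tau$ is an integer or $\infty$, with $1\le\tau\le\bar\tau$. The value $\infty$ means loss. The admissible patterns are either all such patterns, or all those in which no delivered message overtakes another on the same link.

This covers both the bounded in-order model of [1] and a network with no delivery guarantee.

**Definition 3.** The *record* of an agent consists of its triggering instants, samples, earlier moves and received messages with their arrival times. A controller is *distributed* if each agent's moves and messages are deterministic functions of its record. It is *centralized* if the moves chosen at time $t$ are functions of $x(0)$ and of all $d_j(s)$, $s<t$. An *execution* is a closed-loop run. A controller *achieves* an estimate if the estimate holds for all initial states, uncertainties and admissible delay patterns.

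With its delay pattern fixed, a distributed controller is a centralized one. If $1\in\mathcal H$, the centralized controllers include every causal state feedback.

## III. Least Restrictive Self-triggered Min-max DMPC

The controller attaches a scalar *level* to each agent's state. The level is the part of the bound $E_i(t)$ that the agent can verify from its data.

### A. Stability constraint

For $z=(x,b)$, a move $\mathbf u$ of length $H$ and $\mathbf d\in\mathbb D_i^H$, define $z(s)=(x(s),b(s))$ by $z(0)=z$ and

$$x(s+1)=f_i(x(s),u(s),d(s)),\qquad b(s+1)=\max\{\rho b(s),\gamma_i(d(s))\}. \tag{6}$$

Let $\mathcal Z_i=\{(x,b)\in\mathbb X_i\times\mathbb R_{\ge0}\mid\alpha_i(x)\le b\}$, which is closed. For a set $\mathcal S$, let $\mathcal A_i(z;\mathcal S)$ consist of the moves such that, for every $\mathbf d$,

$$z(s)\in\mathcal Z_i\quad(0\le s<H),\qquad z(H)\in\mathcal S.$$

Put $\operatorname{Pre}_i(\mathcal S)=\{z\mid\mathcal A_i(z;\mathcal S)\neq\emptyset\}\subseteq\mathcal Z_i$.

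**Definition 4.** A *certificate* is a closed set $\mathcal S_i\subseteq\operatorname{Pre}_i(\mathcal S_i)$ that is upward closed, meaning that $(x,b)\in\mathcal S_i$ and $b'\ge b$ imply $(x,b')\in\mathcal S_i$.

Lemma 1 shows that the largest certificate is

$$\mathcal S_i^*=\bigcap_{q\in\mathbb I}\operatorname{Pre}_i^{\,q}(\mathcal Z_i). \tag{7}$$

The controller may use any certificates that satisfy

$$(x,\sigma_i(x))\in\mathcal S_i\qquad\text{for all }x\in\mathbb X_i^{\rm in},\ i\in\mathcal M. \tag{8}$$

The levels are computed online. Set $g_0^i=\sigma_i(x_i(0))$. For $k\ge1$ and $H=t_k^i-t_{k-1}^i$, set

$$g_k^i=\min_{\mathbf d}\ \max_{0\le s<H}\rho^{H-1-s}\gamma_i(d(s)), \tag{9}$$

where $\mathbf d\in\mathbb D_i^H$ ranges over the sequences that take $x_i(t_{k-1}^i)$ to $x_i(t_k^i)$ under the applied move. This set is compact and contains the true sequence, so the minimum exists. At $t=t_k^i$, define

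$$\begin{aligned}
\hat e_{ij}(t)&=\max\Big\{\delta_{ij}g_k^i,\ \ \rho^{t-t_{k-1}^i}\hat e_{ij}(t_{k-1}^i),\ \ \max_{(l,s)}\rho^{t-s}\hat e_{lj}(s)\Big\},\\
b_i(t)&=\max_j\theta_{ij}\hat e_{ij}(t),\qquad z_i(t)=(x_i(t),b_i(t)).
\end{aligned} \tag{10}$$

Here $\delta_{ij}$ is the Kronecker symbol, and the middle term is absent for $k=0$. The pair $(l,s)$ ranges over the senders and time stamps of the newly arrived messages. These formulas define $b_i$ along any execution of any distributed controller, whether or not that controller computes it.

The stability constraint on the move chosen at $t_k^i$ is

$$\mathbf u\in\mathcal A_i\big(z_i(t_k^i);\mathcal S_i\big). \tag{11}$$

**Remark 1.** If $\theta_{ij}\equiv1$, maximizing (10) over $j$ gives a recursion in the levels alone. Each message then needs only the extra number $b_i(t_k^i)$. A neighbor's motion raises this number only when it is evidence of an initial error or an uncertainty. Agents can therefore follow each other, but cannot sustain a deviation by doing so.

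### B. Min-max optimization problem and scheduler

Fix a horizon $N\ge1$, a number $\hbar_i\ge1$ and positive semidefinite weights. At $t=t_k^i$, let $\hat x_j(s)$ be the prediction for time $t+s$ in the most recently stamped message received from $j$. It is zero if there is no such prediction. As in [1], the costs are

$$L_i(s,x,u)=\|x\|_{Q_i}^2+\|u\|_{R_i}^2+\sum_{j\in\mathcal N_i}\|x-\hat x_j(s)\|_{Q_{ij}}^2,\qquad F_i(x)=\|x\|_{P_i}^2.$$

On $\mathcal S_i$, set $V_{i,s}(z)=F_i(x)$ for $s\ge N$. For $s<N$, set

$$V_{i,s}(z)=\min_{\mathbf u\in\mathcal A_i(z;\mathcal S_i)}\ \sup_{\mathbf d}\Big\{\sum_{q=0}^{H-1}L_i(s+q,x(q),u(q))+V_{i,s+H}(z(H))\Big\}, \tag{12}$$

where $H$ is the length of $\mathbf u$. For each $H\in\mathcal H$, Problem $\mathcal P_i^H$ is

$$V_i^H=\min_{\mathbf u\in\mathbb U_i^H}\ \sup_{\mathbf d}\Big\{\frac1{\hbar_i}\sum_{s=0}^{H-1}L_i(s,x(s),u(s))+V_{i,H}(z(H))\Big\}\quad\text{s.t. (11)}, \tag{13}$$

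with $z(0)=z_i(t_k^i)$. An infeasible problem has value $\infty$. With $H^\circ$ the shortest feasible length, the scheduler selects

$$H^{i*}=\max\{H\in\mathcal H\mid V_i^H\le V_i^{H^\circ}\}. \tag{14}$$

### C. Self-triggered asynchronous algorithm

**Algorithm 1.** Given a certificate $\mathcal S_i$, agent $i$ performs these steps at each $t_k^i$. Ties are broken by a fixed rule.

1. Sample $x_i(t_k^i)$ and read the new messages.
2. Compute the level from (9) and (10).
3. Solve $\mathcal P_i^H$ for $H\in\mathcal H$ and select $H^{i*}$ by (14).
4. Predict the states at steps $0,\dots,N-1$, using the optimal move, the minimizers in (12) and $d=0$.
5. Broadcast this prediction and the numbers $\hat e_{ij}(t_k^i)$.
6. Apply the optimal move and set $t_{k+1}^i=t_k^i+H^{i*}$.

## IV. Theoretical Analysis

Assumptions 1 and 2 are in force throughout this section.

**Lemma 1.** The set $\mathcal S_i^*$ is a certificate, and it contains every set $\mathcal R$ with $\mathcal R\subseteq\operatorname{Pre}_i(\mathcal R)$. For any certificate, the minima in (12) and (13) are finite and attained whenever they are feasible.

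*Proof.* Let $\mathcal S$ be closed. For each length, the set of pairs $(z,\mathbf u)$ with $\mathbf u\in\mathcal A_i(z;\mathcal S)$ is an intersection, over $\mathbf d$, of continuous preimages of closed sets. It is therefore closed. The moves form a finite disjoint union of compact sets, so $\operatorname{Pre}_i(\mathcal S)$ is closed. Since (6) is monotone in $b$, $\operatorname{Pre}_i$ also preserves upward closedness.

The operator $\operatorname{Pre}_i$ preserves inclusion, so the sets $\mathcal S^q=\operatorname{Pre}_i^{\,q}(\mathcal Z_i)$ decrease. For $z\in\mathcal S_i^*$, the sets $\mathcal A_i(z;\mathcal S^q)$ are nonempty, compact and nested. Their intersection $\mathcal A_i(z;\mathcal S_i^*)$ is thus nonempty, and $\mathcal S_i^*$ is a certificate. If $\mathcal R\subseteq\operatorname{Pre}_i(\mathcal R)$, then $\mathcal R\subseteq\mathcal Z_i$, and induction gives $\mathcal R\subseteq\mathcal S^q$ for all $q$.

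For the last claim, argue backward from $s\ge N$. Suppose the later value functions are lsc and bounded on bounded subsets of $\mathcal S_i$. The objective is then a supremum of lsc functions on the closed set of feasible pairs $(z,\mathbf u)$. It is bounded on bounded sets by Assumption 1. Its minimum over the compact set of feasible moves is attained and has the same two properties. ∎

An *event* is a pair $(j,t_k^j)$. The *causal past* $\mathcal C(i,t)$ of an event $(i,t)$ is the smallest set of events that contains $(i,t)$ and has the following closure property. If it contains $(l,s)$, it contains all earlier events of $l$ and the sending events of all messages that reached $l$ by time $s$.

**Lemma 2.** At every event $(i,t)$ of an execution of a distributed controller,

$$\hat e_{ij}(t)=\max\{\rho^{t-t_k^j}g_k^j\mid (j,t_k^j)\in\mathcal C(i,t)\}, \tag{15}$$

and $b_i(t)\le E_i(t)$.

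*Proof.* The set $\mathcal C(i,t)$ is the union of $\{(i,t)\}$, the causal past of the preceding event of $i$, and the causal pasts of the sending events of the new messages. These correspond to the three terms in (10), so (15) follows by induction on $t$. The true uncertainty is feasible in (9). Hence $\rho^{t-t_k^j}g_k^j\le e_j(t)$ whenever $t_k^j\le t$, which gives $\hat e_{ij}(t)\le e_j(t)$. ∎

The next lemma shows that no message content, and no inference from late or missing messages, can improve this lower bound.

**Lemma 3.** Let $(i,t)$ be an event in an execution of a distributed controller. There is an admissible execution of the same controller in which agent $i$ triggers at $t$ with the same record, and in which $E_i(t)$ equals the original $b_i(t)$.

*Proof.* Write $\mathcal C=\mathcal C(i,t)$. Let $T_j$ be the time of the last event of $j$ in $\mathcal C$, with $T_j=-1$ if there is none. Let $T_j'$ be the first triggering instant of $j$ after $T_j$. Define the new execution as follows.

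- If $T_j=-1$, set $x_j(0)=0$ and $d_j\equiv0$.
- If $T_j\ge0$, keep $x_j(0)$. Between consecutive events of $j$ in $\mathcal C$, use a minimizer of (9). From time $T_j$ on, set $d_j=0$.
- On links leaving $j$, keep the delays for sending times up to $T_j$, and use the delay $\bar\tau$ afterwards.

The new pattern respects the delay bound and creates no overtaking, so it is admissible.

We show by induction on $s$ that every $(l,s)\in\mathcal C$ is an event of the new execution with an unchanged record. For $s=0$, the sample is unchanged and no message has arrived.

Let $s>0$. The preceding event of $l$ lies in $\mathcal C$, so its record and move are unchanged. Thus $l$ triggers at $s$, and the minimizer of (9) reproduces its sample. It remains to compare the messages from each $j\in\mathcal N_l$. Only those sent before $s$ matter.

Those sent no later than $T_j$ have the same sending times and contents, by induction, and the same delays. In the original execution, no message sent after $T_j$ reached $l$ by time $s$, by the closure property of $\mathcal C$. This applies in particular to the message sent at $T_j'$, so

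$$T_j'+\bar\tau>s.$$

Suppose that $j$ sends at a time $s'$ with $T_j<s'<s$ in the new execution. Its first triggering instant after $T_j$ is still $T_j'$, because either $T_j=-1$ or its move at $T_j<s$ is unchanged. The message therefore arrives at $s'+\bar\tau\ge T_j'+\bar\tau>s$. This completes the induction.

In the new execution, (3) reduces to the right side of (15) for every $j$. Multiplying by $\theta_{ij}$ and maximizing over $j$ proves the claim. ∎

**Lemma 4.** Suppose a centralized controller achieves (4). At each event $(i,t)$ of each execution, the pair $z=(x_i(t),E_i(t))$ lies in $\mathcal S_i^*$, and the chosen move lies in $\mathcal A_i(z;\mathcal S_i^*)$.

*Proof.* Let $\mathcal R_i$ be the set of all such pairs, over all executions and all events of $i$. Fix one event, with pair $z$ and move $\mathbf u$ of length $H$. From time $t$ on, set $d_j=0$ for $j\ne i$, and give agent $i$ any $\mathbf d\in\mathbb D_i^H$. By causality, $z$ and $\mathbf u$ do not change.

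By (5), the pair $(x_i,E_i)$ now follows (6). It stays in $\mathcal Z_i$ by (4), and it lies in $\mathcal R_i$ at time $t+H$. Thus $\mathbf u\in\mathcal A_i(z;\mathcal R_i)$, and so $\mathcal R_i\subseteq\operatorname{Pre}_i(\mathcal R_i)$. Lemma 1 gives $\mathcal R_i\subseteq\mathcal S_i^*$, which proves both claims. ∎

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and fix an estimate (4). The following statements hold for every graph, horizon and choice of cost weights.

1. If the certificates $\mathcal S_i$ satisfy (8), then Algorithm 1 is feasible at every triggering instant.
2. Under the same condition, the closed loop satisfies (4) at every time $t\in\mathbb I$.
3. Some centralized controller achieves (4) if and only if the sets $\mathcal S_i^*$ satisfy (8). In that case, Algorithm 1 with $\mathcal S_i=\mathcal S_i^*$ achieves (4).
4. A distributed controller achieves (4) if and only if all its moves, in all executions, satisfy (11) with $\mathcal S_i=\mathcal S_i^*$.

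*Proof.* **Feasibility.** We show that $z_i(t_k^i)\in\mathcal S_i$ for all $k$. For $k=0$, this is (8). If it holds for $k$, some $\mathcal P_i^H$ is feasible by Definition 4, and Lemma 1 supplies the optimal move. Let $H$ be its length.

Constraint (11) covers every uncertainty sequence, including the minimizer that defines $g_{k+1}^i$. That sequence produces the measured state, so

$$\Big(x_i(t_{k+1}^i),\ \max\{\rho^Hb_i(t_k^i),\,g_{k+1}^i\}\Big)\in\mathcal S_i.$$

By (10), $b_i(t_{k+1}^i)$ is at least this maximum. Upward closedness completes the induction.

**Stability.** Consider any distributed controller whose moves satisfy (11). Let $t=t_k^i$, and run (6) from $z_i(t)$ with the applied move and the true uncertainty. Lemma 2 gives $b(0)\le E_i(t)$. Comparing (5) with (6) then gives $b(s)\le E_i(t+s)$. For $0\le s<H$, (11) yields $x_i(t+s)\in\mathbb X_i$ and

$$\alpha_i(x_i(t+s))\le b(s)\le E_i(t+s).$$

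The triggering intervals cover $\mathbb I$. This proves part 2 and the "if" direction of part 4.

**Optimality.** Suppose a centralized controller achieves (4). Start agent $i$ at $x\in\mathbb X_i^{\rm in}$ and the other agents at zero. Then $E_i(0)=\sigma_i(x)$, and Lemma 4 gives (8) for $\mathcal S_i^*$. Conversely, if (8) holds for $\mathcal S_i^*$, then Algorithm 1 achieves (4) by Lemma 1 and parts 1 and 2. Fixing a delay pattern makes it a centralized controller.

**Necessity.** Suppose a distributed controller achieves (4) and chooses $\mathbf u$ at an event $(i,t)$. In the execution provided by Lemma 3, it chooses the same $\mathbf u$, and $(x_i(t),E_i(t))$ equals the original $z_i(t)$. Fix the delay pattern of that execution and apply Lemma 4. The result is $\mathbf u\in\mathcal A_i(z_i(t);\mathcal S_i^*)$. ∎

**Remark 2.** The condition in part 3 involves one agent at a time and does not depend on the graph, the delays or $\theta_{ij}$. By part 4, any consistency, contraction or terminal constraint that guarantees (4) can produce only moves and intervals that (11) allows with $\mathcal S_i^*$.

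We next specialize to the setting of [1], where the infinite iteration (7) is not needed.

**Corollary 1.** Let $1\in\mathcal H$, let $\mathbb X_i$ be compact, and let $P_i,Q_i$ be positive definite. Suppose $\Omega_i=\{x\in\mathbb X_i\mid F_i(x)\le r_i^2\}$, with $r_i>0$, is RPI under $\kappa_i:\Omega_i\to\mathbb U_i$. Suppose also that

$$F_i(f_i(x,\kappa_i(x),d))-F_i(x)\le-\|x\|_{Q_i}^2+\varsigma_i(\|w\|)+c_i \tag{16}$$

on $\Omega_i\times\mathbb D_i$, with $\varsigma_i\in\mathcal K$ and $c_i\ge0$. Let $\mathbb X_i^{\rm in}=\mathbb X_i^{N_0}(\Omega_i)$ for some $N_0\in\mathbb I$. Put $\eta_i=\min\{1,\underline\lambda(Q_i)/\bar\lambda(P_i)\}$, choose $\rho\in(1-\min_i\eta_i,1)$, and set

$$\bar F_i=\max_{\mathbb X_i}F_i,\qquad C_i=\max\{1,\rho^{-N_0}\bar F_i/r_i^2\},\qquad K_i=\frac{\rho}{\rho-1+\eta_i}.$$

Use $\alpha_i=\max\{F_i-c_i/\eta_i,0\}$, $\sigma_i=C_iF_i$, $\gamma_i(d)=K_i\varsigma_i(\|w\|)$ and

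$$\mathcal S_i=\{(x,b)\in\mathcal Z_i\mid x\in\Omega_i\}\ \cup\ \bigcup_{\ell=1}^{N_0}\mathbb X_i^\ell(\Omega_i)\times[\rho^{-\ell}\bar F_i,\infty). \tag{17}$$

Then Algorithm 1 is recursively feasible, and for all $t\in\mathbb I$,

$$F_i(x_i(t))\le\frac{c_i}{\eta_i}+\max_j\theta_{ij}\max\Big\{C_j\rho^tF_j(x_j(0)),\ K_j\max_{s<t}\rho^{t-1-s}\varsigma_j(\|w_j(s)\|)\Big\}. \tag{18}$$

In particular, the MAS is ISS if all $c_i=0$.

*Proof.* We omit the index $i$. The sets $\mathbb X^\ell(\Omega)$ are closed by the argument of Lemma 1. Hence $\mathcal S$ is a closed, upward closed subset of $\mathcal Z$.

Let $(x,b)\in\mathcal Z$ with $x\in\Omega$, and apply $\kappa(x)$. By (16), $F(x^+)\le(1-\eta)F(x)+\varsigma(\|w\|)+c$. Subtracting $c/\eta$ gives

$$\alpha(x^+)\le(1-\eta)b+\varsigma(\|w\|)\le\Big(\frac{1-\eta}{\rho}+\frac1K\Big)b^+=b^+.$$

Since $x^+\in\Omega$, the successor lies in $\mathcal S$.

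From the $\ell$th set in the union, some input guarantees $x^+\in\mathbb X^{\ell-1}(\Omega)$, while $b^+\ge\rho^{-(\ell-1)}\bar F$. This successor also lies in $\mathcal S$; for $\ell=1$, use $\alpha\le\bar F$. Thus $\mathcal S$ is a certificate.

On $\Omega$ we have $\sigma\ge\alpha$. On $\mathbb X^{N_0}(\Omega)\setminus\Omega$ we have $F>r^2$, so $\sigma\ge\rho^{-N_0}\bar F$. Hence (8) holds, and Theorem 1 gives (18). ∎

**Remark 3.** Assumption 3 of [1] implies (16), and the analysis there uses the same compactness and definiteness conditions. Initial feasibility in [1] implies $x_i(0)\in\mathbb X_i^N(\Omega_i)$. Taking $N_0=N$ therefore covers all its initial states. The constants in (18) do not involve the graph, the delays or $Q_{ij}$, and the offset does not involve the horizon.

The fading-memory form (4) also loses nothing in the classical ISS gain, up to an arbitrarily small factor. The rescaling below follows the idea of [16].

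**Corollary 2.** Let $1\in\mathcal H$, and let $\Pi=\prod_i\mathbb X_i^{\rm in}$ be bounded. Suppose a centralized static feedback with values in $\prod_i\mathbb U_i$ makes $\Pi$ RPI and makes the MAS ISS on $\Pi$ with gain $\chi$. Then, for every $\varepsilon>0$, Algorithm 1 with a suitable estimate and $\mathcal S_i=\mathcal S_i^*$ is recursively feasible from $\Pi$ and ISS with gain $(1+\varepsilon)\chi$.

*Proof.* Let $\beta$ be as in (2), choose $R>0$ with $|x|\le R$ on $\Pi$, and fix $\rho\in(0,1)$. For $r>0$, let $h(r)$ be the least integer $h\ge1$ with $\beta(R,h)<r$. Put $a_q=R(1+\varepsilon)^{(1-q)/2}$ for $q\in\mathbb I$, and define

$$\phi(a_0)=1,\qquad \phi(a_q)=\rho^{h(a_{q+1})}\phi(a_{q-1})\quad(q\ge1).$$

Extend $\phi$ piecewise linearly to a $\mathcal K_\infty$ function. If $r\in(a_{q+1},a_q]$ with $q\ge1$, then $(1+\varepsilon)r>a_{q-1}$ and $h(r)\le h(a_{q+1})$. Hence

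$$\phi(r)\le\rho^{h(r)}\phi((1+\varepsilon)r),\qquad 0<r\le R. \tag{19}$$

Take $\theta_{ij}\equiv1$ and

$$\alpha_i(x)=\phi(\|x\|),\quad \sigma_i(x)=\phi\big((1+\varepsilon)\beta(\|x\|,0)\big),\quad \gamma_i(d)=\phi\big((1+\varepsilon)\chi(\|w\|)\big).$$

We check that the given feedback achieves (4). Let $r=|x(t)|>0$. If $\chi(|w(s)|)\ge r$ for some $s\in\mathbb I$ with $t-h(r)\le s<t$, then (19) gives $\phi(r)\le E_i(t)$. Otherwise $t<h(r)$, since applying (2) from time $t-h(r)$ would give $r<r$. In that case, (2) from time zero gives $r\le\beta(|x(0)|,0)$, and (19) again gives $\phi(r)\le E_i(t)$.

By Theorem 1, Algorithm 1 achieves the same estimate. Applying $\phi^{-1}$ gives (2) with $c=0$, gain $(1+\varepsilon)\chi$ and transient bound $\phi^{-1}\big(\rho^t\phi((1+\varepsilon)\beta(\cdot,0))\big)$. ∎

Finally, consider estimates on the joint state. Let $\theta_{ij}\equiv1$, and let $\psi:\prod_i\mathbb X_i\to[0,\infty]$ be lsc. It may measure formation errors, and the value $\infty$ may encode closed coupled constraints. The requirement is

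$$x(t)\in\textstyle\prod_i\mathbb X_i,\qquad \psi(x(t))\le\max_je_j(t),\qquad t\in\mathbb I. \tag{20}$$

**Theorem 2.** Suppose Assumptions 1 and 2 hold.

1. Let $\bar\tau=\infty$. If some distributed controller achieves (20), then so does Algorithm 1 with suitable time-dependent functions $\alpha_i$ and their largest certificates.
2. Let $\bar\tau$ be arbitrary, $1\in\mathcal H$, $\mathcal E\ne\emptyset$ and $\psi(x)=\max_{(i,j)\in\mathcal E}\|x_i-x_j\|$. Suppose all agents have the same sets, the same $\sigma$ and $\gamma$, and the dynamics $x^+=A(v)x+B(v)u+D(v)w$. Suppose $\mathbb X,\mathbb U$ are convex, $\mathbb X,\mathbb U,\mathbb W,\mathbb X^{\rm in}$ are symmetric about zero, $\sigma$ is even, and $\gamma$ is even in $w$. If some centralized controller achieves (20), then so does Algorithm 1 with $\alpha_i(x)=2\|x\|$ and $\mathcal S_i=\mathcal S_i^*$.

*Proof.* **Part 1.** Let every message be lost. The trajectory of agent $i$ then depends only on $x_i(0)$ and $d_i$. Let $\mathcal Z_i(t)$ be the closure of the set of pairs $(x_i(t),b)$ with $b\ge e_i(t)$, over all these trajectories. This set is closed and upward closed, so it is the epigraph of an lsc function $\alpha_i(t,\cdot)$.

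The trajectories of different agents can be combined freely. By (20) and lower semicontinuity,

$$(x_i,b_i)\in\mathcal Z_i(t)\ \text{ for all }i\quad\Longrightarrow\quad\psi(x)\le\max_ib_i. \tag{21}$$

Append to each state a clock that starts at zero and carries no cost. Assumption 1 is preserved. With all messages lost, the given controller is a centralized controller that achieves (4) for these $\alpha_i$. By Theorem 1, Algorithm 1 achieves (4) for every admissible pattern. Now (21) gives (20).

**Part 2.** Fix an edge $(i,j)$. Given single-agent data $\xi$ and $(w,v)$, run the centralized controller with $x_i(0)=-x_j(0)=\xi$, $d_i=(w,v)$, $d_j=(-w,v)$ and zero data elsewhere. Then $y=(x_i-x_j)/2\in\mathbb X$ is the single-agent trajectory from $\xi$ under $(w,v)$ and the input $(u_i-u_j)/2\in\mathbb U$.

This input is a causal function of the data. By (20), $2\|y(t)\|$ is at most their excitation. Applying this rule to each agent separately gives a centralized controller that achieves (4) with $\alpha_i(x)=2\|x\|$. Theorem 1 and the triangle inequality complete the proof. ∎

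**Remark 4.** Part 1 is an existence result, because $\alpha_i$ is built from the given controller. Also, the local characterization in Theorem 1, part 4, does not extend to (20). Take two scalar agents $x_i^+=u_i$ with $\mathbb X_i^{\rm in}=[-1,1]$, $\mathbb X_i=\mathbb U_i=[-2,2]$, $\psi=|x_1-x_2|$, $\sigma_i(x)=2|x|$ and $\gamma_i=0$. The rule $u_i(0)=2\rho|x_i(0)|$, followed by zeros, achieves (20), and so does its negative. Giving one rule to each agent violates (20).

## V. Numerical Examples

All values in this section are derived analytically.

### A. An offset in the original algorithm

Take two mutually linked agents $x_i^+=u_i+w_i$, with $w_i\in[-1,3]$ and $\mathbb X_i=\mathbb U_i=\Omega_i=[-5,5]$. Let $N=\bar H=1$, $Q_i=Q_{ij}=R_i=1$, $P_i=2$ and $\kappa_i=0$. The terminal condition of [1] holds with $\varsigma_i(r)=2r^2$ and no additive constant. Its consistency constraint is inactive, since [1] requires $\Delta_i\ge5$ here.

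The local problem of [1] minimizes $u^2/\hbar_i+2(|u+1|+2)^2$, whose minimizer is $u=-1$. With $w\equiv0$, both agents stay at $-1$ for all $t\ge1$, so that algorithm is not ISS. With the same data and $w\equiv0$, Corollary 1 gives exponential convergence to zero.

### B. The exact price of a minimum interval

Take $x_i^+=ax_i+u_i+w_i$ with $|w_i|\le\bar w$, $\bar w>0$, and $\mathcal H=\mathbb I_{[\underline H,\bar H]}$. Let $\mathbb X_i=\mathbb X_i^{\rm in}=[-\bar x,\bar x]$, with $\bar x\ge\bar w\sum_{q<\underline H}|a|^q$ and $\mathbb U_i\supseteq a\mathbb X_i$. For $\alpha_i(x)=\sigma_i(x)=|x|$ and $\gamma_i(d)=\bar\gamma|w|$, the estimate is achievable exactly when

$$\bar\gamma\ge\sum_{q=0}^{\underline H-1}(|a|/\rho)^q.$$

For sufficiency, the move $(-ax,0,\dots,0)$ of length $\underline H$ respects $\mathbb X_i$ and gives $|x(s)|\le\sum_{q<s}(|a|/\rho)^qb(s)/\bar\gamma$ for $1\le s\le\underline H$. Hence $\mathcal S_i^*=\mathcal Z_i$. For necessity, start all agents at zero. The first move must keep the undisturbed state at zero, and $w(s)=\pm\bar w\rho^s$ with aligned signs then forces the bound at time $\underline H$.

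For a unit move with $\rho b_i\le\bar\gamma\bar w$, constraint (11) consists of the robust state constraint and

$$|ax_i+u_i|\le(1-1/\bar\gamma)\,\rho\,b_i.$$

Necessity follows by taking $|w|=\rho b_i/\bar\gamma$, and sufficiency from the triangle inequality. This is exactly how far an agent may move to follow its neighbors.

### C. The nonlinear agents of [1]

In the coordinates $p=x_{i,1}$ and $y=x_{i,1}+0.3x_{i,2}$, the agents of [1, Section V] are

$$p^+=y,\qquad y^+=1.67y-0.67p-0.0297pe^{-p}+0.09(u+w)-0.3v(y-p),$$

with $|u|\le4$, $|w|\le0.15$ and $|v|\le0.1$. Keeping $|p|\le1.95$ at all times is equivalent to staying in $\mathbb X_i=\{|p|,|y|\le1.95\}$.

Take $\rho=0.9$, $\theta_{ij}\equiv1$, $\alpha_i=\max\{0.9|p|,|y|\}$ and $\gamma_i=0.097|w|$. On $\Omega_i=\{\alpha_i\le0.14\}$, the input that cancels the first three terms of $y^+$ satisfies $|u|\le3.82$. For $\alpha_i\le b$, it gives $0.9|p^+|\le b^+$ and

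$$|y^+|\le0.09|w|+0.0634\,b\le\Big(\frac{0.09}{0.097}+\frac{0.0634}{0.9}\Big)b^+\le b^+.$$

Taking $b=0.14$ shows that $\Omega_i$ is RPI. Thus (17), with $\bar F_i$ replaced by $1.95$, is a certificate. It satisfies (8) on $\mathbb X_i^{N_0}(\Omega_i)$ with $\sigma_i=14\cdot0.9^{-N_0}\alpha_i$.

From these initial sets, for any graph and any delays, Algorithm 1 guarantees

$$\limsup_{t\to\infty}|x_{i,1}(t)|\le0.097\,\limsup_{t\to\infty}\max_j|w_j(t)|\le0.01455\ \text{m}.$$

No controller can guarantee less than $0.0135$ m, since one of $w=\pm0.15$ always gives $|y^+|\ge0.0135$. The bound is therefore within 8% of the optimum. For comparison, the parameters in [1] make its additive constant $\Xi_i$ larger than $20$. The Lyapunov inequality containing that constant certifies no decrease for $\|x_i\|\le3$.

## VI. Conclusion

For dynamically decoupled agents, we have characterized exactly which self-triggered decisions are compatible with a prescribed agent-wise stability estimate under communication delays. A min-max DMPC that optimizes over these decisions attains every such estimate available to a centralized controller with the same admissible intervals. Under the hypotheses used in [1], a finite construction extends stability to all times and arbitrary delays, and leaves only the offset present in the terminal condition.

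The optimality statements use the set (7), which need not be determined in finitely many steps. The online problems remain nonlinear min-max problems. Efficient approximation of both, dynamic coupling, and joint-state estimates for nonlinear agents under bounded delays are left open.
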